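# Oblique Splits Do Not Help: Greedy Tree-Structured Quantization of Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree-structured vector quantizer can be grown by splitting cells with the best of all halfspaces, or, far more cheaply, with the best axis-parallel halfspace. This paper asks for which sources the two rules produce the same tree.

It is shown that they do so for every Gaussian source expressed in its principal axes, in every dimension and after any number of iterations, apart from rotations within eigenspaces. The same holds for a larger class of product distributions. Among sources with independent components of density proportional to $e^{-|x|^r}$, $r\ge 1$, it holds in all dimensions exactly when $r\ge2$. The proof rests on a sharp inequality: the reduction of distortion achieved by a two-level quantizer is subadditive over sums of independent truncated normal variables.

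It follows that greedy growing obtains none of the space-filling gain of vector quantization on Gaussian sources. Its limiting distortion on long blocks of a Gauss–Markov source is found exactly at every rate.

## 1 Introduction

The standard design of a tree-structured vector quantizer (TSVQ) proceeds from the root down, dividing one cell by a hyperplane at each step. In his analysis of this procedure, Nobel [13] singles out two ways of choosing the hyperplane. The rule $\psi_1$ maximizes the reduction of distortion over all halfspaces; it is the rule that the two-means algorithm tries to implement. The rule $\psi_2$ searches only the axis-parallel halfspaces, and is offered as a tractable substitute. He shows that both drive the distortion to zero.

One may ask what is lost by the substitution. For a Gaussian source in its principal axes, nothing is lost. Every split made by $\psi_1$ is a one-dimensional Lloyd–Max split of a principal component, so the resulting quantizer is a transform code with adaptive bit allocation.

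### 1.1 Overview

The first split of a Gaussian source is easy to find, because all its projections have the same shape. Afterwards the coordinates within a cell are independent truncated normal variables, and an oblique split quantizes a weighted sum of them. Such a sum could be easier to quantize than its terms. For two independent Laplace variables it is, and the diagonal split beats both axes.

The Gaussian case is close. Far in the tail a truncated normal variable is nearly exponential. For two independent standard exponential variables, the best axis-parallel split reduces distortion by $0.6476$, and the diagonal split by $0.6435$.

The proof that the axes always win has three parts.

a. Each coordinate is replaced by a gamma variable that is larger in the convex order but has the same optimal two-level quantizer.

b. A variational argument replaces a sum of gamma variables by a single one.

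c. The remaining one-parameter problem is settled by explicit estimates.

### 1.2 Relation to Previous Work

TSVQs originate with Buzo *et al.* [3], and greedy growing was developed by Riskin and Gray [16], among others. Its termination, continuity and consistency are treated in [14, 13]. Dasgupta and Freund [4] and Verma *et al.* [20] bound the rate at which related trees reduce distortion. None of these results identifies the cells.

The closest work is the high-resolution analysis of Neuhoff and Lee [12], surveyed in [8]. There the cells of trees designed for Gaussian sources are observed to resemble cubes and halved cubes, and this shape is adopted as an approximation in order to predict performance. Theorem 2 shows that under optimal splitting the cells are exactly rectangular, at all rates. For the first split this is Flury's result on two principal points [6].

For symmetric variables our inequality is a Khintchine inequality for the first absolute moment. Such inequalities were proved for uniform variables by Latała and Oleszkiewicz [11], and for generalized Gaussian variables by Eskenazis *et al.* [5]. The cells of a Gaussian tree are not symmetric, and the optimal threshold moves with the weights of the sum. This is the main difficulty.

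Part (a) uses the method of counting sign changes [9, 5]. Part (b) borrows from [2, 18, 17] the idea of differentiating a gamma convolution through its transform and then appealing to unimodality.

### 1.3 Summary

Section 2 fixes notation and Section 3 states the results. Section 4 collects facts about two-level quantizers. Parts (a) and (b) are carried out in Section 5 and combined in Section 6. Section 7 treats asymptotic distortion. The estimates for part (c) are in the appendix.

## 2 Basic Definitions

### 2.1 The Growing Procedure

Let $P$ be a distribution on $\mathbb R^d$ with finite second moment. For a cell $U$ and a halfspace $H$ set
$$D^*(U)=\min_c\int_U\|x-c\|^2dP,\qquad \Delta D(U:H)=D^*(U)-D^*(U\cap H)-D^*(U\cap H^c).$$
The procedure starts from the single cell $\mathbb R^d$. At each iteration a splitting rule proposes a halfspace for every leaf, and the proposal with the largest $\Delta D$ is carried out. The distortion $D(T)$ of a tree is the sum of $D^*$ over its leaves.

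For $j=1,2$, let $\mathrm{Alg}_j(P,k)$ be the set of trees obtainable in $k$ iterations with the rule $\psi_j$, under all ways of breaking ties. Cells that differ by a null set are identified.

### 2.2 The Gain of a Random Variable

**Definition:** The *gain* of a real random variable $X$ with finite variance is
$$G(X)=\sup_{0<\Pr(A)<1}\frac{\mathrm{Cov}(X,I_A)^2}{\Pr(A)\Pr(A^c)}.$$

This is the variance of $X$ minus the distortion of its best two-level quantizer. Note that $G(aX+b)=a^2G(X)$, and that $G(X)=\frac2\pi\mathrm{Var}\,X$ when $X$ is normal.

### 2.3 A Class of Densities

**Definition:** Let $\mathcal C$ be the class of distributions with a density $e^{-V}$ on an open interval, where $V$ is convex and twice continuously differentiable, and one of the following holds:

- **(A)** $V''>0$ and $(V'')^{-1/2}$ is concave;
- **(B)** $V$ and $V''$ are both nondecreasing, or both nonincreasing;
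- **(C)** $V$ is symmetric about a point, and $V''$ is nondecreasing to the right of that point.

Type (A) includes the normal and Rayleigh laws, and the gamma and beta laws with shape parameters exceeding one. Type (B) includes the uniform and exponential laws. Type (C) includes the densities proportional to $e^{-|x|^r}$ with $r\ge2$.

Each type is invariant under nonconstant affine maps. Types (A) and (B) are preserved by conditioning on an interval, and each half of a law of type (C) is of type (B).

## 3 Overview of Principal Results

### 3.1 Structure of the Tree

**Theorem 1** *If $X_1,\dots,X_n$ are independent with distributions in $\mathcal C$, then*
$$G(X_1+\dots+X_n)\le G(X_1)+\dots+G(X_n).$$
*For $n\ge2$, equality holds if and only if every $X_i$ is normal.*

**Theorem 2** *Let $P$ be a product of $d$ distributions in $\mathcal C$, and let $k\ge0$.*

a. *$\mathrm{Alg}_2(P,k)\subseteq\mathrm{Alg}_1(P,k)$. The two sets are equal unless two of the factors are normal with the same variance.*

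b. *In every case, each tree in $\mathrm{Alg}_1(P,k)$ can be turned into a tree in $\mathrm{Alg}_2(P,k)$ by rotating subtrees, where each rotation preserves $P$ and the cell at the root of the subtree. In particular its cells are rectangular boxes, and the two trees have the same distortion.*

Every nonsingular Gaussian distribution is such a product in its principal axes. The Gaussian law is critical in the following sense.

**Corollary 1** *Let $r\ge1$ and let $P_d$ have density proportional to $\exp(-\sum_{i=1}^d|x_i|^r)$. Then $\mathrm{Alg}_2(P_d,k)\subseteq\mathrm{Alg}_1(P_d,k)$ for all $d$ and $k$ if and only if $r\ge2$.*

**Remark:** The proof of Theorem 2 is local to each node. The description of the cells therefore holds for any order of splitting, and so for balanced, pruned and rate-constrained trees. It concerns globally optimal splits of $P$ itself; no claim is made about finite training sets or local optima of the two-means algorithm.

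### 3.2 Asymptotic Distortion

**Theorem 3** *If $P$ is Gaussian with density $f$ on $\mathbb R^d$ and $T_k\in\mathrm{Alg}_1(P,k)$, then*
$$\liminf_{k\to\infty}k^{2/d}D(T_k)\ge\frac d{12}\|f\|_{d/(d+2)}.$$

For optimal unstructured quantizers the limit is $dM_d\|f\|_{d/(d+2)}$, where $M_d<1/12$ for $d\ge2$ and $M_d\to1/(2\pi e)$ (see [7, 8]). Greedy growing thus loses at least the factor $1/(12M_d)$, which tends to $\pi e/6$, or 1.53 dB.

The last result describes long blocks at a fixed rate. Let $Z$ be standard normal and $\theta>0$. Starting from $\mathbb R$, cut an interval $I$ at its optimal threshold whenever $G(Z\mid Z\in I)>\theta$. This yields a finite partition $\mathcal Q_\theta$, with entropy $h(\theta)$ and distortion $\mathsf d(\theta)$.

Let $P_d$ be nonsingular Gaussian distributions on $\mathbb R^d$ whose covariance eigenvalues are uniformly bounded, with empirical distributions converging weakly to $\nu$. Define
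$$\mathcal R(\theta)=\int h(\theta/\lambda)\,\nu(d\lambda),\qquad \mathcal D(\theta)=\int\lambda\,\mathsf d(\theta/\lambda)\,\nu(d\lambda).$$

**Theorem 4** *Let $T_d\in\mathrm{Alg}_1(P_d,k_d)$ with $d^{-1}\log k_d\to R$, and let $\mathcal R$ be continuous at $\theta$.*

a. *If $R<\mathcal R(\theta)$ then $\liminf d^{-1}D(T_d)\ge\mathcal D(\theta)$.*

b. *If $R>\mathcal R(\theta)$ then $\limsup d^{-1}D(T_d)\le\mathcal D(\theta)$.*

c. *If $\nu$ has no atoms, then $\mathcal R$ is continuous with range $[0,\infty)$, and $R=\mathcal R(\theta)$ implies $d^{-1}D(T_d)\to\mathcal D(\theta)$.*

By Szegő's theorem, part (c) covers stationary Gaussian sources whose spectral density is bounded and is constant on no set of positive measure. Correlated Gauss–Markov sources are examples.

## 4 Preliminary Results

Define
$$g_X(t)=(E|X-t|)^2-(EX-t)^2=4\,E(X-t)_+\,E(t-X)_+ .$$

**Proposition 1** *$G(X)=\max_t g_X(t)$.*

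**Proof:** Assume $EX=0$. With $\zeta=2I_A-1$ and $m=E\zeta$, the ratio defining $G$ is $(EX\zeta)^2/(1-m^2)$. Also $E|X-t|=\max_A(EX\zeta-tm)$. Since
$$\inf_t\big(\sqrt{\gamma+t^2}+tm\big)=\sqrt{\gamma(1-m^2)},$$
we have $G(X)\le\gamma$ if and only if $E|X-t|\le\sqrt{\gamma+t^2}$ for all $t$. The maximum is attained because $g_X$ is continuous and vanishes at infinity. □

Write $X\preceq Y$ if $E\phi(X)\le E\phi(Y)$ for all convex $\phi$. This order is preserved by independent sums, and by Proposition 1 it implies $G(X)\le G(Y)$. The next fact is classical (cf. [19]).

**Proposition 2** *If $X$ has a log-concave density, then $g_X$ has a unique maximizer $t_X$, which is the only solution of*
$$E[X-t\mid X>t]=E[t-X\mid X<t].\tag{1}$$
*The only events attaining $G(X)$ are $\{X>t_X\}$ and its complement.*

**Proof:** The two factors of $g_X$ are log-concave, and (1) says that $(\log g_X)'(t)=0$. If $g_X$ were maximal on an interval, the factors would there have the form $ae^{-\lambda t}$ and $a'e^{\lambda t}$. This is impossible, as their difference is $EX-t$. By the nearest-neighbor condition, an optimal event is a half-line whose endpoint satisfies (1). □

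Let $\Gamma_\alpha$ be a gamma variable with shape $\alpha$ and unit scale. For $b\ne0$ and $v>0$ let
$$Y(b,v)=b\,(\Gamma_{v/b^2}-v/b^2),$$
and let $Y(0,v)$ be centered normal. In both cases the variance is $v$. Put $\varepsilon(\alpha)=\frac\pi2G(\Gamma_\alpha)-\alpha$, a continuous function. Then
$$\tfrac\pi2\,G(Y(b,v))=v+b^2\varepsilon(v/b^2),\tag{2}$$
where the last term is zero if $b=0$.

**Lemma 1** *Let $\varepsilon_0=0.0167$ and $\delta=0.0106$. For $1\le\alpha\le\beta$,*
$$\varepsilon_0\le\varepsilon(\alpha)\le0.03\qquad\text{and}\qquad\varepsilon(\beta)-\varepsilon(\alpha)\le\delta\log(\beta/\alpha).$$

The proof is given in Appendix A.

## 5 Comparison with Gamma Variables

### 5.1 A Single Coordinate

**Lemma 2** *If $X$ is centered with distribution in $\mathcal C$, then there is a variable $Y=Y(b,v)$ with $v\ge b^2$ such that $X\preceq Y$ and $G(X)=G(Y)$.*

**Proof:** We use repeatedly that a function on an interval that is orthogonal to $1$ and $x$ either vanishes or changes sign at least twice.

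Drop the centering, and normalize $X$ so that $t_X=0$ and both sides of (1) equal one. Let $f=e^{-V}$ be its density on the interval $I$, and let $p=\Pr\{X>0\}$. Then $G(X)=4p(1-p)$.

We may assume $p\le1/2$. In case (A) this is arranged by a reflection, and in case (C) we have $p=1/2$. In case (B), reflect so that $f$ is nonincreasing, and let $-l$ be the left endpoint of $I$. Then
$$p=\int_0^\infty xf\ge\frac{p^2}{2f(0)},\qquad(1-p)(l-1)=\int_{-l}^0(l+x)f\ge\frac{f(0)\,l^2}2 .$$
As $l^2\ge4(l-1)$, it follows that $p\le2f(0)\le1-p$.

*Choice of $Y$.* On $(0,\infty)$ the functions $f$ and $pe^{-x}$ have the same mass and first moment. The set $\{f>pe^{-x}\}$ is an interval. If it contained a negative point, the difference would change sign at most once on $(0,\infty)$ and so would vanish there. Log-concavity would then give $f\le pe^{-x}$ everywhere, a contradiction. Hence $f\le pe^{-x}$ on $(-\infty,0)$.

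Since $\int_{\log p}^0pe^{-x}dx=1-p$, this implies
$$\int_{\log p}^0|x|\,pe^{-x}dx\le\int_{-\infty}^0|x|f\,dx=1-p.\tag{3}$$
Equality forces $f=pe^{-x}$ on $(\log p,0)$, and then by log-concavity on $(\log p,\infty)$. In that case take $Y=X$.

Otherwise, consider the ratio of the right side of (1) to the left side, for a gamma law of shape $\alpha\in[1,\infty]$ at its upper $p$-quantile. Here $\alpha=\infty$ denotes the normal law. The ratio is continuous in $\alpha$. It is less than one at $\alpha=1$ by (3), and at least one at $\alpha=\infty$ because $p\le1/2$. Choose $\alpha\in(1,\infty]$ for which it equals one, taking $\alpha=\infty$ if $p=1/2$.

An increasing affine image $Y$ of this law has the same mass and first moment as $X$ on each side of $0$. By Proposition 2, $G(Y)=4p(1-p)$.

*Domination.* Let $\varphi$ be the density of $Y$, positive on the open interval $J$. There $-(\log\varphi)''=\ell^{-2}$, where $\ell$ is positive, affine and nondecreasing, and is constant in case (C). Put $r=\log(f/\varphi)$ on $I\cap J$. In each of the three cases,
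$$\{r''>0\}=\{V''\ell^2<1\}\ \text{ is an interval.}\tag{4}$$

Suppose that $f-\varphi$ takes the signs $+,-,+$ at three increasing points on one side of $0$. On the other side it vanishes or changes sign twice. We can therefore extend the pattern to $+,-,+,-,+$, where the two new signs may be weak.

All five points can be taken in $I\cap J$. Indeed, they lie between two points of $I$, and only the first can fall outside $J$. If it does, move it just inside $J$, where $\varphi$ tends to zero. The mean value theorem now shows that $r''$ takes the strict signs $+,-,+$, contrary to (4).

On each half-line, therefore, either $f=\varphi$, or $f\ge\varphi$ on a bounded interval and $f\le\varphi$ off it. Subtracting from a convex $\phi$ its chord over that interval shows that $\int\phi\,(f-\varphi)\le0$ on the half-line. Thus $X\preceq Y$. □

### 5.2 Sums of Gamma Variables

Two known results are needed.

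**Theorem A** (Yamazato [22]) *An infinitely divisible law is unimodal if its Lévy measure has density $\mathsf k(x)/|x|$, with $\mathsf k$ nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$. A normal component is allowed.*

**Theorem B** (Laguerre; see [15, Part V]) *If $q\not\equiv0$ is continuous on $(0,\infty)$ and has at most $n$ sign changes, then its Laplace transform has at most $n$ real zeros in the interior of its region of absolute convergence.*

Let $\xi$ be the product of a standard exponential variable and an independent variable with density $2u$ on $(0,1)$. For $\mathrm{Re}\,z<1$ set
$$c(z)=Ee^{z\xi}=\frac{2(-\log(1-z)-z)}{z^2}.$$
For $|z|<1$ this equals $\sum_{n\ge0}2z^n/(n+2)$.

Given a finite measure $w$ on $[-1,1]$, let $S_w$ be the centered variable with characteristic function
$$\phi_w(s)=\exp\Big(-\frac{s^2}2\int c(isb)\,w(db)\Big).$$
If $w$ places masses $v_i$ at points $b_i$, then $S_w$ is the sum of independent variables $Y(b_i,v_i)$. In general $S_w$ is infinitely divisible, with
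$$\mathsf k(x)=\int_{bx>0}b^{-2}e^{-x/b}\,w(db).\tag{5}$$

**Lemma 3** *Fix $\kappa\in(0,1)$, $\beta>1$ and $t\in\mathbb R$, and let $\chi(b)=c(\kappa|b|)/c(\kappa)$. Among measures with $\int\chi\,dw=\beta$, the quantity $E|S_w-t|$ is maximized by a point mass.*

**Proof:** These measures form a convex, weakly compact set, and each has mass at least $\beta$. Since $b^{-2}\log(1+b^2s^2)\ge\log(1+s^2)$ for $|b|\le1$, we have $|\phi_w(s)|\le(1+s^2)^{-\beta/2}$. Hence $S_w$ has a bounded continuous density. The formula
$$E|S_w-t|=\frac1\pi\int_{\mathbb R}\frac{1-\mathrm{Re}\,(e^{-ist}\phi_w(s))}{s^2}\,ds$$
shows that the objective is continuous. Let $w$ be a maximizer, and let $f$ be the density of $S_w$.

By differentiation under the integral and Fourier inversion, the derivative of the objective toward another measure $w'$ is $\int K\,d(w'-w)$, where $K(b)=Ef(t-b\xi)$. Taking for $w'$ the point masses, we find a number $\tau$ such that $K(b)\le\tau c(\kappa|b|)$ on $[-1,1]$, with equality on the support of $w$. As $K(1)+K(-1)>0$, we have $\tau>0$. Put
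$$q(x)=f(t-x)-\tau e^{\kappa|x|},\qquad Q(b)=Eq(b\xi).$$
Then $Q\le0$ on $[-1,1]$, and it suffices to show that $Q$ has only one zero.

Tilting $f$ by $e^{\pm\kappa x}$ multiplies (5) by $e^{\pm\kappa x}$. This preserves its monotonicity, because $\kappa<1\le1/|b|$. By Theorem A, both functions $e^{\pm\kappa x}f(t-x)$ are unimodal. So is their minimum, $e^{-\kappa|x|}f(t-x)$. Thus $\{q>0\}$ and $\{q\ge0\}$ are bounded intervals.

Since $q(0)=Q(0)\le0$, we may assume after a reflection that $q\le0$ on $(-\infty,0]$. Then $Q<0$ on $[-1,0)$. For $0<b\le1$,
$$b^2Q(b)=2\int_0^bL(u)\,du,\qquad L(u)=\int_0^\infty q(x)e^{-x/u}dx.$$
By Theorem B, $L$ has at most two zeros in $(0,1]$. Between any two zeros of the nonpositive function $b^2Q(b)$, the function $L$ must therefore pass from negative to positive values.

Suppose that $Q(b_1)=Q(b_2)=0$ with $0\le b_1<b_2$. If $b_1>0$, such a passage occurs in both $(0,b_1)$ and $(b_1,b_2)$. This gives $L$ three zeros, which is impossible.

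If $b_1=0$ then $q(0)=0$, so $q\ge0$ on some interval $[0,x_0]$ and $q<0$ beyond it. Then $e^{x_0/u}L(u)$ is nonincreasing in $u$, and no such passage can occur. □

## 6 Optimality of Axis-parallel Splits

**Proof of Theorem 1:** Equality is clear for normal variables. Assume that $n\ge2$ and that the $X_i$ are centered and not all normal. Let $Y_i=Y(b_i,v_i)$ be independent variables given by Lemma 2, and let $S=\sum Y_i$.

Suppose first that every $b_i=0$, and that $X_1$, say, is not normal. The function $t\mapsto E|X_1-t|$ determines the law of $X_1$, so it is strictly less than $E|Y_1-t|$ on an open set. Convolving with the normal variable $Y_2+\dots+Y_n$ gives $E|\sum X_i-t|<E|S-t|$ for all $t$. Hence $G(\sum X_i)<G(S)=\sum G(X_i)$.

In the remaining case it suffices to show that $G(S)<\sum G(Y_i)$. Rescale and reorder so that $\max|b_i|=|b_1|=1$, and put
$$\alpha=v_1\ge1,\qquad v=\sum_{i\ge2}v_i>0,\qquad a=\max_{i\ge2}|b_i|.$$
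Choose $\beta>\alpha$ such that
$$\beta+\varepsilon(\beta)=\alpha+\varepsilon(\alpha)+v+\varepsilon_0a^2.\tag{6}$$
By (2) and Lemma 1, this number is at most $\frac\pi2\sum G(Y_i)$. Define $s$ and $\kappa$ by
$$s=0.92\min\{\varepsilon(\beta),\,2\varepsilon(\beta)-2\delta\},\qquad \frac1{c(\kappa)}=1-\frac s\beta .$$
Then $0<s\le0.0276$, $c(\kappa)\le1.0284$, and $\kappa\le\frac32(c(\kappa)-1)\le0.0426$.

The function $\chi$ of Lemma 3 is convex, with $\chi(0)=1-s/\beta$ and $\chi(1)=1$. The coefficients of $c$ decrease, so $\kappa c'(\kappa)\le(c(\kappa)-1)/(1-\kappa)$. Comparing $\chi$ with its chord and with its tangent at $1$ gives, for $0\le b\le1$,
$$\chi(b)\le1-\frac s\beta(1-b),\qquad\frac\beta{\chi(b)}-\beta\le\frac{c(\kappa)}{1-\kappa}\,s(1-b)\le1.075\,s(1-b).\tag{7}$$

*Step 1: $\sum v_i\chi(b_i)<\beta$.* Let $\rho=\varepsilon(\beta)-\varepsilon(\alpha)$. If the claim fails, then (6) and (7) give
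$$\rho\ge\varepsilon_0a^2+\frac v\beta\,s(1-a).$$
In particular $0<\rho\le0.0133$, and $v\ge\beta-\alpha$ by (6). Setting $z=s(1-\alpha/\beta)<2\varepsilon_0$, we obtain
$$\rho\ge\varepsilon_0a^2+z(1-a)\ge z-\frac{z^2}{4\varepsilon_0}.$$
Lemma 1 gives $1-\alpha/\beta\ge1-e^{-\rho/\delta}$ and $\varepsilon(\beta)\ge\varepsilon_0+\rho$. Solving the last display for $z$ therefore yields
$$0.92\min\{0.0167+\rho,\ 0.0122+2\rho\}\ \le\ s\ \le\ \frac2{1+\sqrt{1-\rho/\varepsilon_0}}\cdot\frac\rho{1-e^{-\rho/\delta}} .$$
The left side is concave in $\rho$. The right side is convex, being a product of positive increasing convex functions. At $\rho=0$ the left side exceeds $0.0112$ and the right side equals $0.0106$. At $\rho=0.0133$ the left side equals $0.0276$ and the right side is below $0.0257$. The left side is thus larger throughout, a contradiction.

*Step 2: if $|b|\le1$ and $v'=\beta/\chi(b)$, then $\frac\pi2G(Y(b,v'))\le\beta+\varepsilon(\beta)$.* By symmetry take $b\ge0$. Lemma 1 and the inequality $\log x\le x-1$ give
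$$b^2\varepsilon(v'/b^2)\le b^2\varepsilon(\beta)+\delta(v'-\beta)+2\delta b(1-b).$$
Since $1.075\cdot0.92\,(1+\delta)<1$, it follows from (2) and (7) that
$$\tfrac\pi2G(Y(b,v'))-\beta-\varepsilon(\beta)\le(1-b)\Big[\min\{\varepsilon(\beta),2\varepsilon(\beta)-2\delta\}-(1+b)\varepsilon(\beta)+2\delta b\Big].$$
The bracket is affine in $b$, and is nonpositive at $b=0$ and $b=1$. This proves the claim.

By Step 1, we can add to $S$ an independent nondegenerate normal variable to obtain $S_w$ with $\int\chi\,dw=\beta$. Let $t$ maximize $g_S$. By Lemma 3 and Step 2, for some $b$,
$$G(S)<g_{S_w}(t)\le G\big(Y(b,\beta/\chi(b))\big)\le\tfrac2\pi\big(\beta+\varepsilon(\beta)\big)\le\sum G(Y_i).\qquad\square$$

**Proof of Theorem 2:** Call a box $U$ *regular* if the coordinates of $X\sim P(\cdot\mid U)$ have distributions in $\mathcal C$. They are automatically independent, and the root is regular.

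Let $U$ be regular and let $H$ have conditional probability $p\in(0,1)$. If $u$ is a unit vector parallel to $\mathrm{Cov}(X,I_H)$, then
$$\frac{\Delta D(U:H)}{P(U)}=\frac{\mathrm{Cov}(u\cdot X,I_H)^2}{p(1-p)}\le G(u\cdot X)\le\sum_iu_i^2G(X_i)\le\max_iG(X_i).\tag{8}$$
The bound is attained by cutting a coordinate of largest gain at its threshold $t_{X_i}$. By independence and Proposition 2, these are exactly the best axis-parallel splits. Both children are regular, since a law of type (C) is cut at its center. Induction gives $\mathrm{Alg}_2\subseteq\mathrm{Alg}_1$.

Conversely, an optimal $H$ gives equality throughout (8). As $u\cdot X$ has a log-concave density, Proposition 2 shows that $H$ is perpendicular to $u$. By Theorem 1, either $u$ lies along a coordinate axis, or it is supported on normal coordinates of equal variance.

In the second case those coordinates have never been cut. A rotation among them, about their mean, preserves $U$ and $P$ and takes $u$ to an axis. Apply it to the subtree rooted at $U$, and continue downward. This proves (b) and the rest of (a). □

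**Proof of Corollary 1:** For $r\ge2$ apply Theorem 2. For $1\le r<2$, a coordinate has the law of $WZ$, where $Z$ is standard normal and $W>0$ is independent and nonconstant [21]. By Proposition 2, the best axis-parallel split of the root gains
$$(E|X_1|)^2=\tfrac2\pi(EW)^2<\tfrac2\pi\mathrm{Var}\,X_1.$$
The halfspace $\{\sum x_i\ge0\}$ gains $d^{-1}(E|\sum X_i|)^2$. This tends to $\frac2\pi\mathrm{Var}\,X_1$ by the central limit theorem. □

## 7 Asymptotic Distortion for Gaussian Sources

**Proof of Theorem 3:** Let $q=d/(d+2)$ and $f_U=\inf_Uf$. Each bounded leaf $U$ is a box, so the arithmetic-geometric mean inequality gives $D^*(U)\ge\frac d{12}f_U|U|^{1/q}$. By Hölder's inequality, summing over the bounded leaves,
$$\sum_Uf_U^{\,q}\,|U|\le\Big(\frac{12}dD(T_k)\Big)^q(k+1)^{1-q}.$$
The cell diameters tend to zero in probability [13, Theorem 3(b)]. By Fatou's lemma, the lower limit of the left side is at least $\int f^q$. □

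**Proof of Theorem 4:** We first check that $\mathcal Q_\theta$ is finite. Otherwise there is an infinite nested chain of intervals $I_n$ with conditional gain above $\theta$. The reductions of distortion along the chain sum to at most one, so $\Pr\{Z\in I_n\}\to0$. The intervals then shrink to a point or escape to infinity. In either case the conditional variance tends to zero, a contradiction.

By Theorem 2 we may take $P_d$ centered with independent coordinates of variances $\lambda_i\le M$, and $T_d$ axis-parallel. Extend $T_d$ to an infinite tree by further optimal axis-parallel splits. Let $\Pi$ be the product of the partitions $\sqrt{\lambda_i}\,\mathcal Q_{\theta/\lambda_i}$. Each split cuts a coordinate of largest gain. Hence every cell $U\in\Pi$ is a node of the infinite tree, and the split of each proper ancestor of $U$ reduces distortion by more than $\theta P_d(U)$.

Continuity of $\mathcal R$ at $\theta$ implies that $\Pi$ has entropy $d\mathcal R(\theta)+o(d)$ and distortion $d\mathcal D(\theta)+o(d)$. The log-probability of the cell containing $X$ is a sum of independent, uniformly bounded terms. So outside a set of probability $o(1)$ the cells are *typical*, meaning that $P_d(U)=e^{-d\mathcal R(\theta)+o(d)}$. Sets of probability $o(1)$ contribute $o(d)$ to $E\|X\|^2$, by the Cauchy–Schwarz inequality.

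For (a), $T_d$ splits at most $k_d$ typical cells, and these have total probability $o(1)$. Every other typical cell $U$ lies within a leaf, and contributes at least $D^*(U)$ to $D(T_d)$.

For (b), the first $k_d$ reductions sum to at most $Md$. At some iteration, therefore, no leaf offers more than $Md/k_d$. For large $d$ this is below $\theta P_d(U)$ for every typical $U$, so all typical cells are nodes of $T_d$. They contribute at most the distortion of $\Pi$, and the remaining leaves contribute $o(d)$.

For (c), $\mathcal R$ and $\mathcal D$ are continuous and monotone, with the same intervals of constancy. Also $\mathcal R$ vanishes for large $\theta$. It tends to infinity as $\theta\to0$, because $\mathsf d(\theta)\to0$ by [13, Theorem 2]. Now approximate $R$ from both sides and use (a) and (b). When $R=0$ the upper bound is trivial. □

## Appendix A: Proof of Lemma 1

Put $x=1/\alpha\in(0,1]$. Subscripts $x$ and $y$ denote derivatives. Each numerical inequality below comes from substituting earlier bounds, multiplying out, and rounding in the safe direction using $0<x\le1$.

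### A.1 A Formula for the Gain

Let $f$ be the density of $\Gamma_\alpha$. Define $\vartheta$ and $\sigma$ by
$$\Pr\{\Gamma_\alpha\le\alpha\}=\tfrac12+\vartheta f(\alpha),\qquad2\pi(\alpha+\sigma)f(\alpha)^2=1.$$
Since $E|\Gamma_\alpha-\alpha|=2\alpha f(\alpha)$, Taylor's formula gives $E|\Gamma_\alpha-\alpha-y|=2f(\alpha)(\alpha+B)$ for $y\ge0$, where
$$B(x,y)=\vartheta y+\int_0^y(y-z)\,\omega\,dz,\qquad\omega(x,z)=(1+xz)^{1/x-1}e^{-z}.$$
The number $\varepsilon(\alpha)$ is the maximum over $y$ of $\Phi(x,y)=\frac\pi2g_{\Gamma_\alpha}(\alpha+y)-\alpha$. For $y\ge0$,
$$\Phi=2B-\sigma+\frac{x(B-\sigma)^2}{1+x\sigma}-\frac\pi2y^2.\tag{9}$$
With $u=(B-\sigma)/(1+x\sigma)$,
$$\tfrac12\Phi_y=(1+xu)B_y-\tfrac\pi2y,\qquad-\Phi_x=(1+xu)^2\sigma_x-2(1+xu)B_x-u^2.\tag{10}$$

### A.2 Bounds on $\vartheta$, $\sigma$ and $B$

The function $\vartheta$ is Ramanujan's function, extended to real arguments.

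**Theorem C** (Koumandos [10]; see also [1]) *There is a positive measure $\mu$ on $[0,\infty)$ such that, for $\alpha>0$,*
$$\eta(\alpha):=\tfrac4{135}-\alpha\big(\vartheta-\tfrac13\big)=\int e^{-\alpha\zeta}\mu(d\zeta).$$

At $\alpha=1$, direct calculation gives
$$\vartheta=\frac e2-1,\qquad\frac{d\vartheta}{d\alpha}=\frac e2(1-\gamma)-e\int_1^\infty\frac{e^{-t}}t\,dt,$$
where $\gamma$ is Euler's constant. To six places, $\eta(1)=0.003822$ and $\eta'(1)=-0.004084$.

As $\eta$ is positive, decreasing and convex, $x\eta(1)+(1-x)\eta'(1)\le\eta(\alpha)\le\eta(1)$. Moreover $\vartheta_x=\frac4{135}-\int(1+\alpha\zeta)e^{-\alpha\zeta}d\mu$, and
$$(1+\alpha\zeta)e^{-(\alpha-1)\zeta}\le\frac{1+\alpha\zeta}{1+(\alpha-1)\zeta}\le1+x+x^2(\zeta-1),$$
the last step by concavity in $\zeta$. Therefore
$$\tfrac13+0.0258x\le\vartheta\le\tfrac13+0.0338x-0.0079x^2,\qquad\vartheta_x\ge0.0258-0.0041x.\tag{11}$$

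By Binet's formula,
$$\sigma=\int_0^me^{xs}ds,\qquad m=4\int_0^\infty\frac{\arctan xt}{x\,(e^{2\pi t}-1)}\,dt.$$
As a function of $x^2$, $m$ is decreasing and convex, with value $1/6$ and slope $-1/180$ at zero. At $x=1$ we have $m=2-\log2\pi$ and $m_x=2\gamma-1-m$. Hence
$$\max\{0.1621,\ \tfrac16-\tfrac{x^2}{180}\}\le m\le\tfrac16-0.00454x^2,\qquad m_x\le-0.00769x.$$
Insert these in the inequalities
$$m+\tfrac12xm^2+\tfrac16x^2m^3\le\sigma\le\int_0^{1/6}e^{xs}ds-(\tfrac16-m)(1+xm),$$
$$\sigma_x\le m_x(1+xm)+\int_0^{1/6}se^{xs}ds-(\tfrac16-m)m.$$
The result is
$$\tfrac16+0.0131x-0.0049x^2\le\sigma\le\tfrac16+\tfrac x{72}-0.00373x^2-0.00073x^3\le0.1761,\tag{12}$$
$$\sigma_x\le\sigma_1:=0.0139-0.006x-0.002x^2.\tag{13}$$

Next let $0\le z\le0.6$ and $r=xz$. Then
$$\log\omega=-r-x(1-x)z^2\,\frac{r-\log(1+r)}{r^2},$$
and the fraction lies in $[0.36,0.5]$. Consequently
$$\omega\ge1-r+\tfrac12r^2-\tfrac16r^3-\tfrac12x(1-x)z^2(1-\tfrac34r),$$
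$$\omega\le1-r+\tfrac12r^2-0.14r^3-0.35x(1-x)z^2(1-r).$$
Integrating these and using (11) gives
$$\begin{aligned}
B(x,0.6)&\ge0.38-0.02592x+0.01225x^2-0.0021x^3\ge0.364,\\
B(x,0.6)&\le0.38-0.0195x+0.00581x^2-0.0019x^3\le0.38-0.0155x,\\
B_y(x,0.6)&\le0.93334-0.1714x+0.06464x^2-0.01587x^3,\\
B_y(x,0.57)&\ge0.9033-0.1676x+0.0573x^2.
\end{aligned}\tag{14}$$

For the derivative,
$$-\omega_x=\omega\Big[\frac z{1+r}+\frac{z^2}{r^2}\Big(\log(1+r)-\frac r{1+r}\Big)\Big]\le\Big(z+\frac{z^2}2\Big)\frac{e^{-r}}{1+r}\le\Big(z+\frac{z^2}2\Big)(1-1.78r+1.2r^2).$$
To see the last step, note that $e^{-r}/(1+r)$ has negative third derivative. It therefore lies below the quadratic that meets it at $0$ and is tangent to it at $0.4$, and that quadratic lies below the one displayed.

Together with (11), this bounds $-B_x$ by a polynomial that is convex in $y$. Replacing the polynomial by its chord gives, for $y=0.6-h$ and $0\le h\le0.03$,
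$$-B_x\le b_0-hb_1,\qquad b_0=0.02592-0.02022x+0.0056x^2,\quad b_1=0.154-0.076x.\tag{15}$$

### A.3 Location of the Threshold

At $y=0.6$, (12) and (14) give
$$0.3\pi(1+x\sigma)-(1+xB)B_y\ge0.0091-0.0262x+0.031x^2-0.0221x^3+0.009x^4>0.\tag{16}$$
The quartic is positive because it is convex, with value above $0.0003$ and slope $-0.0006$ at $x=0.8$. Hence $\Phi_y(x,0.6)<0$.

Set $u_0=0.2-0.041x$ and $u_1=0.9425-0.251x$. At $y=0.6$,
$$B-\sigma-u_0(1+0.1761x)\ge0.01333-0.03403x+0.02183x^2>0,$$
so $u\ge u_0$ there. By (16), also $u_y\le0.3\pi/(1+0.364x)\le u_1$ there. Since $u$ is convex in $y$,
$$u(x,0.6-h)\ge u_0-hu_1>0.13\qquad(0\le h\le0.03).\tag{17}$$

At $y=0.57$, (14) and (17) give
$$(1+xu)B_y\ge0.9033-0.0143x+0.0135x^3>0.897>\tfrac\pi2(0.57),$$
so $\Phi_y(x,0.57)>0$. By Proposition 2, the maximizer of $\Phi(x,\cdot)$ lies in $[0.57,0.6]$.

### A.4 The Range of $\varepsilon$

The fraction in (9) is at least $\frac x3(B-\sigma)-\frac x{36}(1+x\sigma)$. By (12) and (14),
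$$\begin{aligned}
\Phi(x,0.6)&\ge(2+\tfrac x3)B-(1+\tfrac x6)^2\sigma-\tfrac x{36}-0.18\pi\\
&\ge0.02784-0.0224x+0.0103x^2+0.0011x^3>0.0167.
\end{aligned}$$
The minimum of the cubic is about $0.0168$, near $x=0.94$.

In the other direction, $(B-\sigma)^2\le0.04552-0.0095x$ at $y=0.6$, so
$$\Phi(x,0.6)\le0.02785+0.0015x-0.0046x^2<0.028.$$
The function $\Phi+\frac\pi2y^2$ is convex in $y$. Expanding at the maximizer therefore gives $\varepsilon(\alpha)\le\Phi(x,0.6)+\frac\pi2(0.03)^2<0.03$.

### A.5 The Growth of $\varepsilon$

Let $y=0.6-h$ with $0\le h\le0.03$, and substitute (13) and (15) in (10). The resulting bound on $-\Phi_x$ decreases in $u$ for $u\ge0.1$, so by (17) we may replace $u$ by $u_0-hu_1$. Using $\sigma_1+b_0-hb_1\ge0.014$ and $1+xu_0\ge1+0.159x$, we obtain $-\Phi_x\le W_0+2hW_1$, where
$$\begin{aligned}
W_0&=(1+xu_0)^2\sigma_1+2(1+xu_0)b_0-u_0^2\\
&\le0.02574-0.01411x-0.00567x^2+0.00313x^3-0.00023x^4\le0.0266-0.0177x,\\
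W_1&=u_1(u_0-0.014x)-(1+0.159x)b_1\le0.0345-0.0505x+0.0259x^2.
\end{aligned}$$
These bounds give $xW_0\le0.01$ and $xW_1\le0.01$. Hence
$$\alpha\,\frac{\partial\Phi}{\partial\alpha}=-x\Phi_x\le0.0106\qquad\text{for }0.57\le y\le0.6.$$
If $y$ is the maximizer for the shape $\beta\ge\alpha$, then
$$\varepsilon(\beta)-\varepsilon(\alpha)\le\Phi(1/\beta,y)-\Phi(1/\alpha,y)\le0.0106\log(\beta/\alpha).\qquad\square$$
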